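# Additive Approximation Is Optimal in Sequential Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential security games can be solved at scale when their utility is a sum over the encounters between the players. Many real utilities are not; an evader, for example, can be arrested only once. We study normal-form games with sequential strategies (NFGSS) whose utility is an arbitrary fixed function $f$ of the number of encounters. Let $\lambda(f)$ be the uniform distance from $f$ to the affine functions. Replacing $f$ by an affine function gives the value of the game within $\lambda(f)$ in polynomial time. We prove that for every $f$, achieving any smaller error is PSPACE-hard. We also show that the worst-case loss from using Markov strategies is exactly $2\lambda(f)$. Finally, for $f$ of polynomial growth, we classify the complexity of the exact value. It is in P if $f$ is affine, PSPACE-complete if $f$ is any other polynomial, and EXP-complete otherwise.

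---

In many security problems, both sides move through space and the outcome depends on whether they meet. Examples include ticket inspection (Jiang et al. 2013), border patrolling (Bosansky et al. 2015), and interception on road networks (Zhang et al. 2017). Normal-form games with sequential strategies (NFGSS) model such problems by giving each player her own Markov decision process (MDP). They can be solved by a compact linear program (Bosansky et al. 2015). Lisý, Davis, and Bowling (2016) adapted CFR$^+$ to these games and showed that the players can safely forget how they reached their current state.

These results require the utility to be additive over encounters. A patrol that always meets the evader once is then no better than one that meets him ten times on one day in ten. Arrest, imperfect detection, escalating fines and risk aversion all violate additivity. Lisý et al. concluded by proposing to extend the class to richer interactions between the players. We determine how far such an extension can go when the utility is a function of the number of encounters.

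The closest earlier work is on layered graph security games (Černý et al. 2024). Adapting a reduction of Zhang et al. (2017), it shows that finding an equilibrium is NP-hard when only the first encounter counts, and it gives an example without a Markov equilibrium. For a single agent, Prajapat et al. (2024) show that planning with a submodular reward given in the input is hard to approximate, based on the work of Halperin and Krauthgamer (2003). Zero-sum games whose payoffs are computed by arbitrary circuits are EXP-complete (Feigenbaum, Koller, and Shor 1995; Fortnow et al. 2008). These results do not say which fixed utility functions are tractable, or how well the others can be approximated.

We answer both questions. Our main result (Theorem 5) is that for every utility function, solving the nearest additive game has the best worst-case error achievable in polynomial time, unless P = PSPACE. Our second result (Theorem 7) classifies the exact problem for utilities of polynomial growth:

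| Utility function | General MDPs | Deterministic MDPs |
|---|---|---|
| affine | in P | in P |
| polynomial of degree at least 2 | PSPACE-complete | P$^{\mathrm{NP}}$-complete |
| any other | EXP-complete | EXP-complete |

In particular, it is PSPACE-hard to tell whether a patroller can catch an evader with certainty or with probability at most 1%. The games of Černý et al. with binary utilities are EXP-complete, so they have no exact polynomial-time algorithm, without any complexity assumption.

## Game Model

Each player $i\in\{1,2\}$ moves through her own finite acyclic MDP with states $S_i$ and rational transition probabilities. She observes nothing about her opponent. A *trajectory* $\tau_i$ is her sequence of state-action pairs from the initial state to a terminal state. The marginal utilities $U$ are nonnegative integers written in unary, and the *number of encounters* is

$$N(\tau_1,\tau_2)=\sum_{e_1\in\tau_1}\sum_{e_2\in\tau_2}U(e_1,e_2).$$

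We fix a function $f:\mathbb N\to\mathbb Q$, computable in time polynomial in its argument. Player 1 maximizes $\mathbb E f(N)$ and player 2 minimizes it. The standard NFGSS utility is $f(n)=n$, and the *capture* utility is $f(n)=\min(n,1)$. We measure how far $f$ is from additive by

$$\lambda(f)=\inf_{\alpha,\beta\in\mathbb R}\ \sup_{n\in\mathbb N}|f(n)-\alpha n-\beta|\ \in[0,\infty].$$

This is zero only for affine $f$. It is $1/2$ for capture, and also for a unit fine that is waived at the first offence, $f(n)=\max(n-1,0)$. It is infinite for $f(n)=n^2$.

A strategy may depend on the player's whole history, so each game $G$ has a value $\mathrm{val}_f(G)$. The *loss* of a strategy is the amount by which its worst-case payoff is worse than the value. The *precision* of a profile is the sum of its two losses.

A strategy has *$M$ memory states* if its action distribution depends only on the current state and a memory value in $\{1,\dots,M\}$. The memory starts at a random value. After each transition it is redrawn from a distribution that depends on its old value and on that transition. Markov strategies have $M=1$, and $M=\infty$ stands for no restriction.

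All our lower bounds hold for *meeting games*. In these games every state belongs to one time step, every transition advances time by one, and all trajectories have the same length. Some states, neither initial nor terminal, are *shared* by the two MDPs, and the others are *private*. The number $N$ counts the shared states visited by both players. A game is *deterministic* if all its transitions are. Deterministic meeting games with the capture utility are layered graph security games with binary utilities and unit target values.

## Background

This section collects the known results used in the main proofs.

### Additive games

If $f$ is affine, the expected utility depends only on the probability of executing each state-action pair. A Markov strategy can reproduce these probabilities for any strategy. A Markov equilibrium can be computed by a linear program of polynomial size (Bosansky et al. 2015). The algorithm NFGSS-CFR$^+$ reaches precision $\epsilon$ in a number of iterations polynomial in the size of the game, the utility range and $1/\epsilon$ (Lisý, Davis, and Bowling 2016, Theorem 5 in the appendix).

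### Stochastic satisfiability

A *stochastic formula* is a CNF formula with three literals per clause, whose variables are set in a fixed order. Each variable is set either by a fair coin or by a decision maker who sees all earlier values. For a constant $\delta>0$, we call the formula

- a *yes-instance* if some policy satisfies all clauses with probability one;
- a *no-instance* if every policy violates, in expectation, at least a $\delta$ fraction of the clauses.

There is a $\delta>0$ for which distinguishing the two cases is PSPACE-hard. This is the theorem $\mathrm{PSPACE}=\mathrm{RPCD}(\log n,1)$ of Condon et al. (1997), with the verifier's constant-size tests written as clauses. Without coins, the problem is NP-hard by the PCP theorem (Arora et al. 1998). We fix a $\delta$ for which both statements hold.

### Finite differences

Write $\Delta^kf(0)=\sum_{j=0}^k(-1)^{k-j}\binom kj f(j)$. Newton's formula states that $f(n)=\sum_{k\le n}\binom nk\Delta^kf(0)$. We also use the second differences

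$$D(m,h)=f(m)-2f(m+h)+f(m+2h),\qquad m\ge0,\ h\ge1 .$$

They satisfy a discrete form of the inequality of Whitney (1957): *if $|D(m,h)|\le W$ whenever $m+2h\le n$, then the affine function $\ell_n$ that agrees with $f$ at $0$ and $n$ is within $W$ of $f$ on $\{0,\dots,n\}$.*

To see this, suppose $g=f-\ell_n$ is not zero on this set. Let $j$ maximize $|g|$, and put $h=\min(j,n-j)$. One of $g(j-h)$ and $g(j+h)$ is zero, so $W\ge|D(j-h,h)|\ge2|g(j)|-|g(j)|$.

If the bound $W$ holds for all $m$ and $h$, the slopes of the $\ell_n$ are bounded. A limit point of these slopes then gives $\lambda(f)\le W$. Hence $\lambda(f)=\infty$ implies that $D$ is unbounded.

## Product Games as Meeting Games

This section shows that a nonadditive utility can multiply events that happen at different times. We begin with an example. Two players go left or right in each of two steps, and they meet whenever they go the same way. The evader picks LL or RR at random. A patroller who plays LR or RL meets him exactly once. A patroller who plays LL or RR meets him zero or two times, with equal probability. An additive utility cannot distinguish these cases, but any $f$ with $D(0,1)\neq0$ can. The construction below generalizes this example.

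A *product game of order $k$* has two MDPs that run for the same number of rounds. The rounds are divided into $k$ consecutive *phases*. There is a list of $K$ *terms*, indexed by $t\in\mathbb Z_K$. For each phase $j$, term $t$ specifies one round of that phase and a table $F_{t,j}$. The table maps the two state-action pairs played in that round to $\{-1,0,1\}$. Player 1 receives

$$P(\tau_1,\tau_2)=\frac1K\sum_{t}\prod_{j=1}^kF_{t,j}(\tau_1,\tau_2).$$

Let $\mathrm{Odd}_k$ and $\mathrm{Even}_k$ be the distributions of the number of ones in a uniformly random $k$-bit string of odd and even parity.

**Proposition 1.** *From a product game $\Gamma$ of order $k$, we can construct in polynomial time a meeting game $G(\Gamma)$, which is deterministic if $\Gamma$ is. In $G(\Gamma)$, each player follows a trajectory $\tau_i$ of $\Gamma$ and makes some additional choices that do not affect the transitions of $\Gamma$.*

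*Suppose one player makes her additional choices uniformly at random and ignores them when playing $\Gamma$. Conditioned on $\tau_1$, $\tau_2$ and the opponent's additional choices, $N$ then has distribution*

$$\frac{1+P(\tau_1,\tau_2)}2\,\mathrm{Odd}_k+\frac{1-P(\tau_1,\tau_2)}2\,\mathrm{Even}_k.\tag{1}$$

*Proof.* The players share no randomness, so we use jointly controlled lotteries (Aumann and Maschler 1995). At the start, player $i$ chooses $t_i\in\mathbb Z_K$. At the start of phase $j$, she chooses a *coin* $b_{ij}\in\{0,1\}$ and a *mask* $r_{ij}\in\{0,1\}$. Her last mask is forced, so that $r_1=(r_{11},\dots,r_{1k})$ has odd parity and $r_2$ has even parity. Her state records her state in $\Gamma$, the number $t_i$, the current coin and mask, and the parity of her masks so far.

Let $t=t_1+t_2$, and define

$$z_j=\begin{cases}0&\text{if }F_{t,j}=1,\\ 1&\text{if }F_{t,j}=-1,\\ b_{1j}\oplus b_{2j}&\text{if }F_{t,j}=0.\end{cases}$$

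In the round that term $t$ specifies for phase $j$, we declare an encounter if $z_j\oplus r_{1j}\oplus r_{2j}=1$. There are no other encounters.

Under the stated conditioning, the following are independent and uniform: the term $t$, the bits $b_{1j}\oplus b_{2j}$, and the odd string $r_1\oplus r_2$. Therefore $\mathbb E(-1)^{z_1+\dots+z_k}=P(\tau_1,\tau_2)$, so $z$ is even with probability $(1+P)/2$. Given $z$, the string $z\oplus r_1\oplus r_2$ is uniform among the strings of the opposite parity to $z$. This proves (1).

It remains to turn encounters into shared states. Whether an encounter occurs in a round depends only on the two extended state-action pairs played in it. List the pairs $(e_1,e_2)$ that cause one. Between the choice of actions and the following transitions, insert one time step for each listed pair.

A player $i$ who has chosen $e$ passes through these steps without any decision. In the step of $(e_1,e_2)$, she is in a shared state named $(e_1,e_2)$ if $e=e_i$. Otherwise she is in a private state that records $e$. Her state always determines $e$, so its transition can be applied afterwards. The players meet once in these steps if they chose a listed pair, and otherwise they do not meet. ■

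**Corollary 2.** *Suppose $\Delta^kf(0)\ne0$, and let $\Gamma$ be a product game of order at most $k$. In time polynomial in $k$ and the size of $\Gamma$, we can construct a meeting game $G$, deterministic if $\Gamma$ is, with*

$$\mathrm{val}_f(G)=C_k+2^{-k}|\Delta^kf(0)|\,\mathrm{val}(\Gamma),\qquad\text{where } C_k=2^{-k}\sum_j\tbinom kjf(j).$$

*Proof.* Pad $\Gamma$ to order $k$ with phases whose tables equal 1. Under (1), the mean of $f(N)$ is $C_k+(-1)^{k+1}2^{-k}\Delta^kf(0)P$. If the coefficient of $P$ is negative, negate the tables of the first phase before applying Proposition 1. In terms of the original payoff, the mean is then $C_k+2^{-k}|\Delta^kf(0)|P$.

Either player can play optimally in $\Gamma$ and make her additional choices uniformly. Any reply induces a strategy in $\Gamma$, because the opponent's additional choices act only as private randomization. Hence each player can guarantee the stated value. ■

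## Hiding the Distribution of Encounters

This section constructs games in which the expected number of encounters is one, but it is hard to tell whether the players meet exactly once or almost never.

We call the players the *prover* and the *checker*. Let $\mu$ be the checker's strategy that picks a uniformly random action in every state. A meeting game is a *test* if $\mathbb E N=1$ under $\mu$ for every trajectory of the prover. A test is

- *complete* if the prover has a strategy under which $N=1$ with probability one, against every trajectory of the checker;
- *$(v,M)$-sound* if $\Pr(N\ge1)\le v$ whenever a prover with $M$ memory states plays against $\mu$.

A test is *basic* if $N\le2$ always. In a basic test played against $\mu$, the condition on the mean gives

$$\Pr(N=0)=\Pr(N=2).\tag{2}$$

**Proposition 3.** *There is a constant $\gamma>0$ with the following properties.*

1. *A stochastic formula can be turned in polynomial time into a basic test. The test is complete for a yes-instance and $(1-\gamma,\infty)$-sound for a no-instance. It is deterministic if the formula has no coins.*
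2. *For every sufficiently large $n$, there is a basic test of size polynomial in $n$ that is both complete and $(1-\gamma,2^n)$-sound.*

*Proof.* Take a product game of order 2 in which the checker has no decisions, and apply Proposition 1. The distribution $\mathrm{Odd}_2$ is concentrated on 1, and $\mathrm{Even}_2$ is uniform on $\{0,2\}$. The result is therefore a basic test. It is complete if the prover can ensure $P=1$. Against $\mu$, it satisfies $\Pr(N=0)=(1-\mathbb EP)/4$.

1) In the first phase, the variables are set one per round. For a random variable, the transition into its round tosses the coin. In the second phase there is one round for each clause. In it the prover announces truth values for the three literals, at least one of which must be true.

There is one term for each occurrence of a literal. It multiplies the actual and the announced truth value, both written as $\pm1$. In a yes-instance, a satisfying policy with truthful announcements gives $P=1$. Each violated clause forces at least one of its three terms to be $-1$. Thus in a no-instance $\mathbb EP\le1-2\delta/3$, and $\Pr(N=0)\ge\delta/6$.

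2) Let $L=10n$. In the first phase, chance shows the prover the bits of a uniform $x\in\{\pm1\}^L$, one per round. In the second phase she announces $y\in\{\pm1\}^L$. The terms are $x_jy_j$, so $P=\langle x,y\rangle/L$. Copying $x$ gives $P=1$.

Now suppose the prover has $2^n$ memory states in the meeting game. Let $Z$ be her state and memory at the end of the first phase. It takes at most $J=2^n|S_1|$ values, and $y$ is independent of $x$ given $Z$. Put $\bar y(z)=\mathbb E[y\mid Z=z]\in[-1,1]^L$. The standard bound on the maximum of $J$ sub-Gaussian variables gives

$$\mathbb E\langle x,y\rangle\le\mathbb E\max_z\langle x,\bar y(z)\rangle\le\sqrt{2L\ln J}.$$

Since $|S_1|$ is polynomial in $n$, this is at most $L/2$ for large $n$. Hence $\Pr(N=0)\ge1/8$.

We take $\gamma=\min(\delta/6,1/8)$. ■

We strengthen a basic test by substituting it into itself. An encounter then has one descendant on average, and like a critical branching process, the encounters die out unless each has exactly one. Halperin and Krauthgamer (2003) used a recursion of this kind for group Steiner trees. Our setting has an extra difficulty: the prover sees her own chance outcomes in the inner games and can adapt her outer play to them. We remove this advantage by averaging over many copies.

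**Proposition 4.** *Fix $\eta\in(0,1)$. A basic test $G$ can be turned in polynomial time into a test $G^*$ in which $N$ is bounded by a constant. If $G$ is complete, so is $G^*$, and if $G$ is deterministic, so is $G^*$. For every $M\le\infty$, if $G$ is $(1-\gamma,M)$-sound, then $G^*$ is $(\eta,M)$-sound.*

*Proof.* Put $\theta=\gamma\eta^2/4$ and $R=\lceil2\theta^{-2}\ln(|S_1|/\theta)\rceil$, where $S_1$ is the prover's state set in $G$.

Given a test $H$, we define $G\circ H$ by replacing each shared state $s$ of $G$ with a *gadget* made of $R$ fresh copies of $H$ in sequence. A prover who enters the gadget plays all $R$ copies. A checker who enters it chooses one copy, plays that copy, and waits in private states during the others. Each player then arrives at a private copy of $s$, where she has her original actions. Private states of $G$ are replaced by waits of the same duration.

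The players can meet only in a gadget that both enter. Let $N_G$ be the number of such gadgets. Fix the prover's trajectory and let the checker use $\mu$. Then $\mathbb EN_G=1$, and each gadget that both enter contributes one encounter in expectation. So $G\circ H$ is a test. If $G$ and $H$ are complete, the prover can use the corresponding strategies in the outer game and in every copy, so $G\circ H$ is complete.

Now suppose that $G$ is $(1-\gamma,M)$-sound and $H$ is $(v,M)$-sound, with $\eta\le v\le1$. Fix a prover with $M$ memory states in $G\circ H$. We bound her probability of meeting the checker in three steps.

1) For a prover trajectory $\tau$ in $H$, let $q(\tau)$ be the probability that $\mu$ meets it at least once. Condition on everything that happens before the prover starts a copy, including her memory value. Her play in that copy is a strategy in $H$ with $M$ memory states, so the conditional mean of $q$ is at most $v$.

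Let $\bar q_s$ be the average of $q$ over the copies in the gadget of $s$. Given that she enters this gadget, the Azuma–Hoeffding inequality yields

$$\Pr(\bar q_s>v+\theta)\le e^{-R\theta^2/2}\le\theta/|S_1|.$$

Put $w=\min(1,v+\theta)$. Except with probability $\theta$, her trajectory satisfies $\bar q_s\le w$ in every gadget she enters.

2) Fix such a trajectory, together with the checker's outer trajectory. The checker's choices in different gadgets are independent. The players therefore meet with probability at most $1-(1-w)^{N_G}$.

3) The prover's outer trajectory is generated by a strategy in $G$ with $M$ memory states. Indeed, the only effect of a gadget or a wait on her later play is a random update of her memory. Hence $d=\Pr(N_G=0)\ge\gamma$. By (2),

$$\mathbb E\big[1-(1-w)^{N_G}\big]=(1-2d)w+d(2w-w^2)=w-dw^2 .$$

Since $v\le w\le v+\theta$, the three steps give

$$\Pr(N\ge1)\le\theta+w-\gamma w^2\le v+2\theta-\gamma v^2\le v-\gamma\eta^2/2 .$$

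Start with $H_0=G$, which is $(1,M)$-sound, and put $H_{j+1}=G\circ H_j$. After $\lceil2/(\gamma\eta^2)\rceil$ steps we obtain an $(\eta,M)$-sound test $G^*$. Each step multiplies the size by a polynomial in the size of $G$ and at most doubles the largest value of $N$. The number of steps is constant. ■

## Optimality of the Additive Approximation

We can now prove the main theorem. Part 1 describes what the existing additive algorithms achieve, and the remaining parts show that this cannot be improved.

**Theorem 5.** *Fix $f$, and fix any $\epsilon$ with $0\le\epsilon<\lambda(f)$ for parts 2–4.*

1. *For every game, we can compute in polynomial time a number within $\lambda(f)$ of its value, and a Markov profile with precision at most $2\lambda(f)$.*
2. *Computing the value of a meeting game within $\epsilon$ is PSPACE-hard. For deterministic meeting games it is NP-hard.*
3. *Unless $\mathrm{BPP}=\mathrm{PSPACE}$, no randomized polynomial-time algorithm for choosing the players' actions achieves precision $2\epsilon$ in all meeting games.*
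4. *For every sufficiently large $n$, there is a meeting game of size polynomial in $n$ in which one player has loss greater than $2\epsilon$ under every strategy with at most $2^n$ memory states.*

*Proof.* 1) The number $N$ is at most the sum of all entries of $U$, which is polynomial in the input size. A linear program finds the best affine approximation $\ell$ of $f$ on this range. Compute the value and a Markov equilibrium of the game with utility $\ell$. Replacing $\ell$ by $f$ changes the utility of every profile by at most $\lambda(f)$. The value and both best-response values therefore change by at most $\lambda(f)$.

The other parts follow from one claim. In it, payoffs are those of the prover.

*Claim.* There are constants $V^+$ and $V^-$ with $V^+-V^->2\epsilon$, and a polynomial-time map from basic tests $G$ to meeting games $G'$ that preserves determinism, such that:

- if $G$ is complete, the prover can guarantee $V^+$ in $G'$;
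- if $G$ is $(1-\gamma,M)$-sound, then $\mu$ holds every prover with $M$ memory states to at most $V^-$ in $G'$.

To prove the claim, note that the prover can be either player. Making her player 2 replaces her utility $f$ by $-f$, so we may change the sign of $f$.

We may also *scale* a meeting game so that its number of encounters becomes $m+hN$. To do so, stretch each time step into $h$ steps, and begin with $m$ shared states that both players must visit. This adds no decisions, so it does not change what a prover with $M$ memory states can do.

*Case $\lambda(f)=\infty$.* The second differences are unbounded, so we can choose $m$ and $h$ with $\gamma|D(m,h)|>2\epsilon$. Change the sign of $f$ if necessary so that $D(m,h)<0$. Let $G'$ be $G$ scaled by $m$ and $h$.

If $G$ is complete, the prover guarantees $V^+=f(m+h)$. If it is sound, then by (2) her payoff against $\mu$ is

$$f(m+h)+\Pr(N=0)\,D(m,h)\le f(m+h)-\gamma|D(m,h)|=:V^- .$$

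*Case $\lambda(f)<\infty$.* Write $f=\ell+g$, with $\ell$ affine and $g$ bounded, and let $\omega=\sup g-\inf g$. Adding a constant to $\ell$ shows that $\lambda(f)\le\omega/2$, so $\omega>2\epsilon$. We can therefore choose $m\ge0$ and $h\ge1$ such that, after a possible change of sign, $g(m+h)-g(m)>2\epsilon$. Choose $\eta\in(0,1)$ with

$$g(m+h)-g(m)-\eta\omega>2\epsilon .$$

Let $G'$ be the test $G^*$ of Proposition 4, scaled by $m$ and $h$.

If $G$ is complete, the prover again guarantees $V^+=f(m+h)$. If it is sound, then against $\mu$ the count $N$ in $G^*$ has mean one and is zero with probability at least $1-\eta$. Her payoff is

$$\mathbb E\,\ell(m+hN)+\mathbb E\,g(m+hN)\le\ell(m+h)+g(m)+\eta\omega=:V^- .$$

In both cases $V^+-V^->2\epsilon$, which proves the claim.

2) Apply the claim to the test of Proposition 3(1). The prover's value is at least $V^+$ for a yes-instance and at most $V^-$ for a no-instance. An estimate within $\epsilon$ distinguishes the two. Formulas without coins give deterministic games.

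3) In the same games, simulate the algorithm as the prover against $\mu$. Its loss is at most $2\epsilon$, so in a yes-instance its expected payoff is at least $V^+-2\epsilon$. In a no-instance its expected payoff is at most $V^-$. The difference is a positive constant and the payoffs are bounded by a constant. A constant number of simulations therefore decides a PSPACE-hard problem with bounded error.

4) Apply the claim to the test of Proposition 3(2). The prover's value is at least $V^+$, but with $2^n$ memory states she obtains at most $V^-$ against $\mu$. ■

The theorem has three immediate consequences. First, parts 1 and 4 show that the worst-case loss from forgetting the history is exactly $2\lambda(f)$, with no complexity assumption. Forgetting is harmless in all games if and only if $f$ is affine.

Second, Propositions 3 and 4 show that for the capture utility and any $\eta\in(0,1)$, it is PSPACE-hard to distinguish value $1$ from value at most $\eta$. More generally, for bounded $f$, no polynomial-time algorithm has a better worst-case error than guessing the midpoint of the range of $f$, unless P = PSPACE.

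Third, the conclusion survives up to a universal constant factor when encounters are few. Fix $n$, restrict attention to games with $N\le n$, and let $\lambda_n(f)$ be the error of the best affine fit on $\{0,\dots,n\}$. The additive approximation has error at most $\lambda_n(f)$. Whitney's inequality provides $m+2h\le n$ with $|D(m,h)|\ge\lambda_n(f)$. The argument of the first case then shows that any error below $\gamma\lambda_n(f)/2$ is PSPACE-hard.

For $f$ of polynomial growth, PSPACE is also an upper bound on approximation to any fixed positive error. A referee can run the first MDP with player 1 and then the second with player 2. This is a double interactive proof, and Gutoski and Wu (2013) show that these can be evaluated approximately in polynomial space.

## Complexity of the Exact Value

In this section we assume that $|f(n)|\le(n+2)^b$ for some fixed integer $b\ge1$. We consider the problem of deciding whether $\mathrm{val}_f(G)\ge v$ for a given game $G$ and rational $v$.

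By Corollary 2, the nonzero differences of $f$ determine which product games it can simulate. A polynomial has only finitely many. The next proposition shows that any other $f$ has enough of them to simulate every order efficiently. Its proof is in the appendix.

**Proposition 6.** *If $f$ is not a polynomial, there is a constant $c$ such that for every $L\ge2$, some $k\in[L,L^c]$ has $\Delta^kf(0)\ne0$.*

**Theorem 7.** *Deciding whether $\mathrm{val}_f(G)\ge v$ is*

1. *in P if $f$ is affine;*
2. *PSPACE-complete if $f$ is a polynomial of degree at least two, and P$^{\mathrm{NP}}$-complete for such $f$ on deterministic games;*
3. *EXP-complete otherwise, even on deterministic games.*

*All hardness results hold for meeting games.*

*Proof.* 1) This is the linear program for additive games.

2) Let $f$ have degree $d\ge2$. Then $\lambda(f)=\infty$, and the reduction in Theorem 5(2) gives PSPACE-hardness. The appendix shows that deciding the sign of the value of a deterministic product game of order 2 is P$^{\mathrm{NP}}$-hard. Since $\Delta^df(0)\neq0$, Corollary 2 transfers this to deterministic meeting games.

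For the upper bounds, we use the ellipsoid method, as is standard for bilinear games (see Xu 2016). For every tuple of at most $d$ state-action pairs, record the probability that $\tau_i$ contains all of them. This gives a vector $x_i$ of polynomial dimension. Expanding the powers of $N$ shows that $\mathbb Ef(N)=x_1^\top Bx_2$ for a matrix $B$ computable in polynomial time.

The achievable vectors $x_i$ form a polytope $Q_i$ whose vertices come from pure strategies. Their coordinates have a common denominator of polynomial length, namely the product of the denominators of all transition probabilities.

A linear function on $Q_i$ is the expectation of a polynomial-time function of the trajectory. An optimal point can therefore be computed in polynomial space, by depth-first backward induction over histories. In a deterministic game it can be computed by binary search with an NP oracle.

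For rational polyhedra with a known bound on the encoding length of their vertices or inequalities, optimization and separation reduce to each other in oracle-polynomial time, and either suffices to test emptiness (Grötschel, Lovász, and Schrijver 1988, Theorem 6.4.9). Hence we can separate over $Q_1$. By also optimizing over $Q_2$, we can separate over

$$\{x_1\in Q_1:\ x_1^\top Bx_2\ge v\text{ for all vertices }x_2\text{ of }Q_2\}.$$

This set is nonempty exactly when $\mathrm{val}_f(G)\ge v$. Both upper bounds follow.

3) The game has an extensive form of exponential size with perfect recall, so the problem is in EXP (Koller and Megiddo 1992).

For hardness, we encode a circuit by linear inequalities, as in the proof that linear programming is P-hard (Dobkin, Lipton, and Reiss 1979). Fix a language in EXP and an input. The computation table of its machine gives a monotone circuit with constants and binary AND and OR gates. Its output gate $o$ is true exactly when the input is accepted. The gates are named by $n$-bit strings, with $n$ polynomial in the input length, and unused names are false constants. The type and inputs of a gate can be computed in polynomial time.

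Introduce a variable $x_g\ge0$ for each gate. A tuple $(g,g',g'',\alpha)$ with $\alpha\in\{0,1\}$ stands for the inequality

$$\alpha(x_{g'}+x_{g''})-x_g\ge0 .$$

The *legal* tuples are

- $(g,g,g,0)$ for each false constant $g$;
- $(g,g',g'',1)$ for each gate $g=g'\vee g''$;
- $(g,g',g',1)$ for each AND gate $g$ and each of its inputs $g'$;
- $(g,o,o,1)$ for each gate $g$.

Some probability distribution $x$ satisfies all legal inequalities if and only if $o$ is true. If $o$ is true, the uniform distribution on the true gates does. Conversely, induction along the circuit using the first three families shows that $x_g>0$ only for true gates. The last family forces $x_o>0$.

Legality can be checked in polynomial time. So there is a CNF formula $\varphi$ of polynomial size, in the bits of a tuple and some auxiliary bits, that can be satisfied exactly for the legal tuples.

Let player 1 choose a gate $a$, and let player 2 choose a tuple and auxiliary bits. Player 1 receives

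$$\alpha\,[a=g']+\alpha\,[a=g'']-[a=g]+\#\{\text{violated clauses of }\varphi\},\tag{3}$$

where brackets denote indicators. If player 2 violates a clause, this is nonnegative for every $a$. Otherwise, its expectation under $a\sim x$ is the left side of a legal inequality, and every legal inequality arises in this way. The value is therefore nonnegative exactly when $o$ is true.

Up to a positive factor, (3) is a deterministic product game in which each round is its own phase. In round $j\le n$, player 1 announces the $j$th bit of $a$, and player 2 announces the $j$th bits of $g$, $g'$ and $g''$. In later rounds player 2 announces $\alpha$ and the auxiliary bits. Each of the first three summands is a product of one factor in $\{-1,0,1\}$ per round. So is the indicator that a given clause is violated.

The order $L$ of this game is polynomial. By Proposition 6, we can find $k\in[L,L^c]$ with $\Delta^kf(0)\ne0$ in polynomial time. Corollary 2 then gives a deterministic meeting game whose value is at least $C_k$ exactly when the input is accepted. ■

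## Conclusions

We studied sequential security games whose utility is a function of the number of encounters. For every such function, solving the nearest additive game gives the optimal polynomial-time approximation unless P = PSPACE. The error of that approximation also determines the worst-case loss from forgetting. Among functions of polynomial growth, the exact problem falls into one of three complexity classes, according to whether the function is affine, another polynomial, or neither. A tractable extension of NFGSS to a nonadditive function of the encounters must therefore restrict the MDPs or the places where the players can meet.

Two questions remain. First, our results concern the worst case, and our constructions give the two players different moves. We do not know whether the same threshold holds when both move on one undirected map, such as a grid. Second, our players learn nothing from an encounter. This makes no difference for capture, but for other utilities a classification that allows such observations is open.

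## Proof of Proposition 6

We adapt the degree argument used by Nisan and Szegedy (1994). Write $\|p\|$ for the maximum of $|p|$ on $[0,n]$. Markov's inequality states that a polynomial $p$ of degree at most $L$ satisfies $\|p'\|\le(2L^2/n)\|p\|$.

Since $f$ is not a polynomial, Newton's formula gives a fixed $j>b$ with $\Delta^jf(0)\ne0$. Choose an integer $c\ge2j$ with

$$2^{3j+b+1-c}<|\Delta^jf(0)|.$$

Put $n=L^c$, so that $n\ge2L^2$ and $n\ge j$. Suppose that $\Delta^kf(0)=0$ for all $k\in[L,n]$. By Newton's formula, $f$ agrees on $\{0,\dots,n\}$ with a polynomial $p$ of degree less than $L$.

Every point of $[0,n]$ is within $1/2$ of an integer, so

$$\|p\|\le(n+2)^b+\frac{L^2}{n}\|p\|,\qquad\text{and hence}\qquad\|p\|\le2(2n)^b.$$

The difference $\Delta^jf(0)$ equals $p^{(j)}(\xi)$ for some $\xi\in[0,j]$. Applying Markov's inequality $j$ times and using $j\ge b+1$, we obtain

$$|\Delta^jf(0)|\le\Big(\frac{2L^2}{n}\Big)^j\,2(2n)^b\le2^{j+b+1}L^{2j-c}\le2^{3j+b+1-c}.$$

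This contradicts the choice of $c$. ■

## Hardness of Deterministic Product Games of Order Two

**Lemma 8.** *It is P$^{\mathrm{NP}}$-hard to decide whether a deterministic product game of order 2 has positive or negative value.*

*Proof.* Deciding whether a Boolean formula $\psi$ is satisfiable and its lexicographically largest satisfying assignment ends in 1 is P$^{\mathrm{NP}}$-complete (Krentel 1988). Let $\psi$ have $n-1\ge1$ variables, and define two sets of $n$-bit strings:

$$X_1=\{1a:\psi(a),\ a\text{ ends in }1\}\cup\{0^n\},\qquad X_2=\{1a:\psi(a),\ a\text{ ends in }0\}\cup\{0^{n-1}1\}.$$

They are nonempty and disjoint. The answer is yes exactly when $\max X_1>\max X_2$.

We compare strings using polynomial fingerprints. Choose a prime $p$ with $n^2<p\le2n^2$. For $x\in\{0,1\}^n$, $j\le n$ and $\xi\in\mathbb F_p$, the $(j,\xi)$-fingerprint of $x$ is

$$\Big(\sum_{l<j}x_l\,\xi^l,\ \ x_j\Big)\in\mathbb F_p\times\{0,1\}.$$

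The first phase begins with one round for each $(j,\xi)$, in which both players announce a fingerprint. Announcements $(u,s)$ and $(u',s')$ score $[u=u'](s-s')\in\{-1,0,1\}$. Let $S$ be the total score. Always $|S|\le np$.

Suppose the announcements are the true fingerprints of strings $x\ne y$ that first differ at position $j^*$. Earlier positions contribute zero to $S$, and position $j^*$ contributes $p(x_{j^*}-y_{j^*})$. Each later position contributes less than $n$ in absolute value, because a nonzero polynomial of degree less than $n$ has fewer than $n$ roots. Hence $S>0$ if $x>y$, and $S<0$ if $x<y$.

It remains to enforce true announcements. In the rest of the first phase, player $i$ announces her string and some auxiliary bits. Let $\varphi_i$ be a 3-CNF formula of polynomial size in all the bits she has announced. We choose it so that suitable auxiliary bits satisfy it exactly when her string is in $X_i$ and her fingerprints are correct.

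In the second phase, she announces truth values for the three literals of each clause of $\varphi_i$, at least one of them true. Dummy rounds give the two players phases of equal length. Let $B_i$ be the number of her literal announcements that disagree with the first phase. If $B_i=0$, her bits satisfy $\varphi_i$. The payoff is

$$S+2np\,(B_2-B_1).$$

With truth values written as $\pm1$, the quantity $2B_i$ is the sum, over literal occurrences, of $1-(\text{actual value})(\text{announced value})$. The payoff is therefore a sum of polynomially many terms of order 2, where a term uses the constant table 1 in any phase it does not need. Up to a positive factor, this is a product game.

If $\max X_1>\max X_2$, let player 1 announce $\max X_1$ truthfully, so that $B_1=0$. If $B_2=0$, the payoff is $S>0$. If $B_2\ge1$, it is at least $-np+2np>0$. So the value is positive. By symmetry, the value is negative if $\max X_2>\max X_1$. ■
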